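# Two-sample instrumental variable methods require an additive scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-sample instrumental variable (IV) methods usually assume that the exposure and the unmeasured confounder act additively on the outcome. With linked data this assumption can be dropped. We show that with two samples and a continuous exposure it cannot. Let the outcome be an increasing function of the exposure and a scalar confounder, whose joint density given the IV is continuous and uniformly positive on a rectangle. Unless some transformation of the outcome makes this function additive, every nearby function with the same range reproduces the two-sample law exactly. No parametric model is then locally identified, however rich the IV. More generally, we describe the identified set near any such function up to constants. It is given by one conditional mean restriction, with slack of the order of the interaction that no transformation removes. In additive models, full independence of the IV and the error adds no information to the usual mean restriction unless the exposure lies in an arithmetic progression. For that case we give the efficiency bound with a binary IV.

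KEY WORDS: data fusion, instrumental variable, partial identification, removable interaction

## 1 Introduction

An IV $Z$ can identify the effect of an exposure $A$ on an outcome $Y$ even if one sample records $(Z,Y)$ and another records $(Z,A)$. This observation of Klevmarken (1982) and Angrist & Krueger (1992) rests on a restriction such as

$$E(Y\mid V)-m(X;\beta)E(A\mid V)=\omega(X),\qquad V=(X,Z), \tag{1}$$

where $X$ denotes covariates and each expectation is available from one sample. Later work treats efficiency, heterogeneous samples, and weak or many instruments (Inoue & Solon 2010, Zhao et al. 2017, Shu & Tan 2018, Kasenally et al. 2026, Schur et al. 2026). Sun (2018) constructs multiply robust, locally efficient estimators under (1).

The general theories take this structure, or identification itself, as given. Graham et al. (2016) start from an additively separable moment function. Sun (2018) supposes that every full data estimating function has the form $\phi_1(Y,V)-\phi_2(A,V)$. Graham et al. (2024) characterize the influence functions of parameters that are assumed to be identified. With linked data, however, IV analysis extends to

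$$Y=q(A,U,X),\qquad U\perp Z\mid X, \tag{2}$$

in which the confounder $U$ may modify the effect. This covers rank preserving models (Robins & Tsiatis 1991) and IV quantile models (Chernozhukov & Hansen 2005). Which of these models remain identified when the sample is split?

A single nonseparable moment is generally only bounded by the two marginal laws (Ridder & Moffitt 2007). That does not settle the question. Model (2) supplies infinitely many moments at every value of the IV, and together they might determine a finite-dimensional parameter.

In this paper we show that the answer depends on whether a transformation of $Y$ makes (2) additive. If none does, then with a continuous exposure the two samples reveal the range of $q$ and, locally, nothing else. If one does, they reveal the analogue of (1) on that scale. We also determine what happens between these cases, and when independence improves on Sun's efficiency bound.

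Section 2 gives the assumptions and section 3 the tangent space. Section 4 contains the main results. Section 5 treats efficiency, section 6 gives examples, and section 7 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Full data setting

The full data are $L=(Y,A,V)$, with $Y$ and $A$ scalar. We assume the following.

A1. **Structural model:** (2) holds for a scalar $U$, and $q$ is continuous and strictly increasing in $u$.

A2. **Overlap:** given $V=v$, the law of $(A,U)$ has the same null sets as the product of the law of $A$ given $v$ and Lebesgue measure on an interval $\mathcal U$.

The laws of $V$, of $U$ given $X$, and of $A$ given $(U,V)$ are otherwise unrestricted. Assumption A2 excludes an exposure that determines the confounder. When $q$ belongs to a family $q(\cdot\,;b)$, the true parameter is denoted by $\beta$.

A measurable function $w$ is an *additive scale* at $v=(x,z)$ if, for some $g$ and $k$,

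$$w\{q(a,u,x)\}=g(a)+k(u)\quad\text{almost surely given }V=v. \tag{3}$$

It is *trivial* if the left side is almost surely constant. For smooth $q$ with positive partial derivatives $q_a,q_u$, define the curvature

$$\mathcal C_q=\partial_a\partial_u\log(q_a/q_u).$$

### 2.2 Two-sample missing data setting

We observe independent copies of $L_O=(R,RY,(1-R)A,V)$, where $R$ indicates the outcome sample. The sampling assumptions are those of Sun (2018).

A3. **Positivity:** $\pi(V)=P(R=1\mid V)$ is bounded away from 0 and 1.

A4. **Ignorability:** $R\perp(Y,A)\mid V$.

The law of $L_O$ thus amounts to the laws of $(R,V)$, of $Y$ given $V$, and of $A$ given $V$.

## 3 General two-sample tangent space

Let $\Lambda$ be the observed data nuisance tangent space, obtained with $q$ held fixed. Whenever we speak of information, we assume that the full data law is differentiable in quadratic mean in $b$ when the law of $(A,U,V)$ is fixed. Write $S$ for its score. The information $\mathcal I$ is the variance of the projection of $E(S\mid L_O)$ on $\Lambda^\perp$ (Bickel et al. 1993).

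**Result 1** *Under A1–A4, $\Lambda^\perp$ consists of the square integrable functions*

$$\frac{R}{\pi(V)}\phi_1(Y,V)-\frac{1-R}{1-\pi(V)}\phi_2(A,V) \tag{4}$$

*such that $E(\phi_1\mid V)=E(\phi_2\mid V)=0$ and*

$$\phi_1(Y,V)-\phi_2(A,V)=\phi(U,V)\quad\text{for some }\phi\text{ with }E(\phi\mid U,X)=0. \tag{5}$$

*Moreover, $\Lambda^\perp=\{0\}$ if one of the following holds for almost every $v$.*

*(a) Given $v$, $(A,U)$ has a positive continuous density on an open, possibly unbounded, rectangle. On it $q$ is $C^4$, $q_a,q_u>0$ and $\mathcal C_q\not\equiv0$.*

*(b) $\mathcal U=\mathbb R$, $q=\alpha(a,x)+\sigma(a,x)u$, and the law of $\{\alpha(A,x),\sigma(A,x)\}$ given $v$ is not concentrated on a line.*

The first statement is the standard missing data calculation, as in Sun (2018) and Graham et al. (2024). Its use here is that (5) makes $\phi_1(\cdot,v)$ an additive scale.

In cases (a) and (b) the information is zero, so no regular root-$n$ estimator exists (Chamberlain 1986). Case (b) allows a discrete exposure with as few as three values. Zero information still leaves open the possibility of slower rates. The next section rules these out for compactly supported continuous exposures.

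## 4 Identification with a continuous exposure

We now omit covariates; if they take finitely many values, the results apply within each stratum. The IV may take values in any measurable space. Let $\Omega=[0,1]^2$.

A5. **Regular confounding:** given $Z=z$, $(A,U)$ has a density $p_z$ on $\Omega$. The family $\{p_z\}$ is equicontinuous, and $\rho\le p_z\le B$ for constants $\rho,B>0$.

The true $q$ lies in

$$\mathcal Q=\{q\in C^1(\Omega):q_a>0,\ q_u>0,\ q(0,0)=0,\ q(1,1)=1\},$$

which carries the $C^1$ distance. The endpoint conditions only fix the units of $Y$. Decreasing effects are covered by reflecting $A$.

Call $\tilde q\in\mathcal Q$ *compatible* if there are conditional densities $\tilde p_z$ on $\Omega$ with two properties for almost every $z$:

- $\tilde p_z$ and $p_z$ have the same $A$-marginal and the same $U$-marginal;
- $\tilde q(A,U)$ has the same law under $\tilde p_z$ as $q(A,U)$ has under $p_z$.

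Then $(\tilde q,\tilde p)$ satisfies $U\perp Z$ and generates exactly the true law of $L_O$. Fixing the law of $U$ is a normalization, since the structural function can absorb a monotone change of $U$.

### 4.1 Non-removable interaction

Integrals and norms on $\Omega$ refer to Lebesgue measure. For $F\in L^1(\Omega)$, let

$$DF=F-\int F\,du-\int F\,da+\iint F,\qquad \ell(F)=12\iint(a-\tfrac12)F.$$

These are the interaction part of $F$ and its least squares slope in $a$. Let $\mathcal F_q$ be the space of integrable functions $w\circ q$ with integral zero, and define

$$\kappa(q)=\inf\{\|DF\|_1:F\in\mathcal F_q,\ \ell(F)=1\}. \tag{6}$$

Thus $\kappa(q)$ is the interaction, per unit of exposure effect, that remains after the best transformation of the outcome.

**Result 2** *For $q\in\mathcal Q$, $\kappa(q)=0$ if and only if $q$ has a nontrivial integrable additive scale. That scale is unique up to affine maps and has a continuous, strictly monotone version. For $q\in\mathcal Q\cap C^4$, these conditions are equivalent to $\mathcal C_q\equiv0$. The set $\{\kappa>0\}$ is open and dense in $\mathcal Q$, and $\kappa$ is locally bounded away from zero on it.*

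### 4.2 Failure of identification

**Result 3** *Assume A1–A5, $q\in\mathcal Q$ and $\kappa(q)>0$.*

*(a) Every $\tilde q$ in a neighbourhood of $q$ in $\mathcal Q$ is compatible. The densities $\tilde p_z$ can be chosen equicontinuous, with $\sup_z\|\tilde p_z-p_z\|_\infty\to0$ as $\tilde q\to q$.*

*(b) Let $q(a,u;b)$, $b\in\mathbb R^p$, be any family that equals $q$ on $\Omega$ at $b=\beta$. Suppose it is defined for $u$ in an open interval containing $[0,1]$, and that $q,q_a,q_u$ are jointly continuous in $(a,u,b)$. Then $\beta$ is an interior point of its identified set.*

Consequently, for every $b$ in a fixed neighbourhood of $\beta$, a valid test of that value has power at most its level at every sample size. This holds for a scalar parameter and a continuum of IV values. The indistinguishable laws themselves satisfy A5, with constants $\rho/2$ and $2B$.

### 4.3 The identified set near any structural function

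The next result does not require $\kappa(q)>0$. For each $\tilde q$, choose any $F_*=w_*\circ\tilde q\in\mathcal F_{\tilde q}$ with $\ell(F_*)=1$ and $\|DF_*\|_1\le2\kappa(\tilde q)$. Result 2 makes this possible when $\kappa(\tilde q)=0$. Define

$$\delta(\tilde q)=\operatorname*{ess\,sup}_z\big|E[w_*(Y)-w_*\{\tilde q(A,U)\}\mid Z=z]\big|,$$

where the expectation is under the true law.

**Result 4** *Assume A1–A5 and $q\in\mathcal Q$. For all $\tilde q$ in a neighbourhood of $q$:*

*(a) if $\delta(\tilde q)\le(\rho/16)\,\kappa(\tilde q)$, then $\tilde q$ is compatible, with $|\tilde p_z-p_z|\le\rho/2$;*

*(b) if $\tilde q$ is compatible with $\tilde p_z\le2B$, then $\delta(\tilde q)\le4B\,\kappa(\tilde q)$.*

*When $\kappa(\tilde q)=0$, the bound on $\tilde p_z$ in (b) is unnecessary.*

Up to constants, the infinitely many restrictions of (2) therefore reduce to one conditional mean restriction with slack $\kappa$. In particular, a nearby $\tilde q$ with additive representation (3) on a nontrivial scale is compatible if and only if

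$$E\{w(Y)\mid Z\}-E\{g(A)\mid Z\}=E\{k(U)\}.$$

This is (1) for the transformed outcome and exposure.

### 4.4 Relationship to existing results

For smooth functions, the curvature criterion and the uniqueness in Result 2 are classical. They appear in web geometry (Blaschke & Bol 1938) and in the study of removable interactions (Scheffé 1959). Quantities like (6) underlie the transformation methods of Kruskal (1965) and Breiman & Friedman (1985); the latter also exploit compactness of conditional expectations. Christ (2020) shows quantitatively that curvature obstructs approximate solutions of (3). Our proof of Result 4 uses the Hahn–Banach approach to marginal problems, as in Strassen (1965).

In data combination, Fan et al. (2014), D'Haultfœuille et al. (2025) and Fan et al. (2025) derive identified sets from Fréchet bounds and optimal transport, for treatment effects, partially linear models and moment models respectively. Results 3 and 4 instead decide from the form of the structural function when independence can give local identification, and by how much it otherwise fails. To our knowledge they are new.

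## 5 Efficiency in additive models

Now let $Y=m(X;\beta)A+U$. Put $h(V)=E(A\mid V)$, $\mu(V)=E(Y\mid V)$ and

$$J=\frac{R}{\pi(V)}\{Y-\mu(V)\}-\frac{1-R}{1-\pi(V)}m(X;\beta)\{A-h(V)\}.$$

With linked data, independence generally improves on the mean restriction (Poirier 2017). With two samples, the improvement depends on the support of $A$.

**Result 5** *Assume A1–A4 with $\mathcal U=\mathbb R$, $E(A^2+U^2+Y^2)<\infty$ and $m(X;\beta)\ne0$ almost surely.*

*(a) Suppose that, for almost every $v$, the law of $A$ given $v$ is not concentrated on an arithmetic progression. Then*

$$\Lambda^\perp=\{c(V)J\in L^2:E(c\mid X)=0\}.$$

*Hence the efficiency bound equals that of the mean model (1).*

*(b) Suppose there are no covariates, $m=\beta$ and $Z$ is binary. Suppose $A$ is integer valued and, for each $z$, the differences of its support points generate $\mathbb Z$. Let $T=Y\bmod|\beta|$, $\nu_{rz}=P(R=r,Z=z)$ and $\Delta=h(1)-h(0)$. Define*

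$$s=\sum_z\frac1{\nu_{1z}},\qquad \Sigma=\sum_z\left\{\frac{\operatorname{var}(Y\mid z)}{\nu_{1z}}+\frac{\beta^2\operatorname{var}(A\mid z)}{\nu_{0z}}\right\},$$

$$d(T)=E(S\mid T,Z=1)-E(S\mid T,Z=0),\qquad e(T)=\sum_z\frac{E(Y\mid T,Z=z)-\mu(z)}{\nu_{1z}}.$$

*Then*

$$\mathcal I=\frac{E(d^2)}s+\frac{\{\Delta-E(de)/s\}^2}{\Sigma-E(e^2)/s}. \tag{7}$$

*This exceeds the mean model information $\Delta^2/\Sigma$ unless $d=\Delta e/\Sigma$.*

The space in (a) is the one on which Sun (2018) bases the triply robust estimators. Their efficient member therefore remains locally efficient under full independence.

**Remark 1** In (b) with $\Delta\neq0$, start from two-sample two-stage least squares and take one efficient GMM step. Use as extra moments the contrasts across $Z$ of $\cos(2\pi jY/b)$ and $\sin(2\pi jY/b)$, $1\le j\le N$. By standard GMM theory (Newey & McFadden 1994) and density of trigonometric polynomials, the asymptotic variance decreases to $1/\mathcal I$ as $N$ increases.

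## 6 Examples

**Linear quantile models.** For smooth $q=\alpha(u)+a\theta(u)$, the curvature is $-\partial_u\{\theta'/(\alpha'+a\theta')\}$. It vanishes identically only when $\theta$ is an affine function of $\alpha$. Result 3 therefore applies to every smooth linear IV quantile model in $\mathcal Q$ other than the location–scale model.

**Known effect modification.** Consider

$$Y=U+A\{\beta+\gamma r(U)\},\qquad\beta>0. \tag{8}$$

Here $r\in C^4(\mathbb R)$, $r$ and $r'$ are bounded, and $r$ is not affine on $[0,1]$. Both $\gamma$ and $r$ are known to the analyst. Let $\Theta_\gamma$ be the two-sample identified set for $\beta$.

**Result 6** *Fix a law of $(A,U,Z)$ that satisfies $U\perp Z$ and A5, with uniformly Lipschitz $p_z$ and nonconstant $h(Z)$. There are $c,C>0$ such that, for all sufficiently small $|\gamma|$, linked data identify $\beta$ in (8), whereas*

$$[\beta-c|\gamma|,\ \beta+c|\gamma|]\subset\Theta_\gamma\subset[\beta-C|\gamma|,\ \beta+C|\gamma|].$$

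Ignoring the effect modification causes a bias of order $|\gamma|$ at most. Knowing it exactly leaves an uncertainty of that same order.

**Three doses.** In Result 5(b), let $U\sim N(0,\sigma^2)$ be independent of $(A,Z)$, and let $\Delta\ne0$. Then $S=AU/\sigma^2$, $d=\Delta E(U\mid T)/\sigma^2$ and $e=sE(U\mid T)$. With $\vartheta=\operatorname{var}\{E(U\mid T)\}/\sigma^2$, formula (7) becomes

$$\mathcal I=\Delta^2\left\{\frac{\vartheta}{s\sigma^2}+\frac{(1-\vartheta)^2}{\Sigma-\vartheta s\sigma^2}\right\}.$$

We have $\vartheta>0$ because $E\{U\sin(2\pi U/\beta)\}\ne0$. Since also $\Sigma>s\sigma^2$, the gain is strict.

Now give $A$ the doses $0,1,\lambda$, with $\lambda>1$ and fixed positive probabilities. For rational $\lambda$, rescaling $A$ gives a strict gain. For irrational $\lambda$, Result 5(a) gives none. The efficiency bound is thus discontinuous at every rational $\lambda$ with $\Delta\ne0$.

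## 7 Discussion

For a continuous exposure under the conditions of section 4, a separable moment of the kind assumed in two-sample IV theory is necessary for local identification. The analyst may choose the scale, but may not allow an interaction that no scale removes.

Exact non-identification is proved here for compact supports and monotone effects. For unbounded supports and discrete exposures we prove only zero information, in the cases of Result 1. We have not classified all structural functions of a discrete exposure. We have also left the dependence of $A$ on $(U,Z)$ unrestricted. Restrictions on that dependence can identify average effects without additivity (Sun & Miao 2022). It would be useful to know which of them rescue parameters such as $\beta$ in (8).

## Appendix

For $q\in\mathcal Q$ and $0<y<1$, put $\bar y=\min(y,1-y)$ and

$$I_q(y)=\{a\in[0,1]:q(a,0)\le y\le q(a,1)\}.$$

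On this interval let $u_q(a,y)$ solve $q(a,u)=y$, and let $\tau_q(a,y)=1/q_u\{a,u_q(a,y)\}$. Set $\tau_q=0$ elsewhere. A change of variables gives

$$\iint p\,(w\circ q)=\int w\,M_qp\,dy,\qquad M_qp(y)=\int_{I_q(y)}p\{a,u_q(a,y)\}\,\tau_q(a,y)\,da.$$

Conditional expectation given $q$ under Lebesgue measure is therefore $E_qp=(M_qp/M_q1)\circ q$.

By dominated convergence, $y\mapsto\tau_q(\cdot,y)$ and $a\mapsto\tau_q(a,\cdot)$ are continuous into $L^1[0,1]$. For continuous $p$, the ratio $M_qp/M_q1$ is continuous, with limits $p(0,0)$ and $p(1,1)$ at the endpoints. Also $M_q1/\bar y$ has positive endpoint limits, equal to $1/(q_aq_u)$ at those corners.

The operator $D$ is a self-adjoint projection with norm at most 4 on $L^1$ and $L^\infty$. Both marginals of $DF$ vanish.

**Lemma A1** *Let $q,\tilde q\in\mathcal Q$ have first derivatives in $[1/K,K]$, and let $\epsilon=\|q-\tilde q\|_{C^1}$. Let $|p|\le B$, and let $\varpi$ be a modulus of continuity for both $p$ and $q_u$. For a constant $C=C(K,B)$,*

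$$C^{-1}\bar y\le M_q1(y)\le C\bar y,$$

$$\int|\tau_q-\tau_{\tilde q}|(a,y)\,da+|M_qp-M_{\tilde q}p|(y)\le C\bar y\{\epsilon+\varpi(C\epsilon)\}.$$

Proof: On the level set $q=y$ we have $a+u\le Ky$ and $2-a-u\le K(1-y)$. Hence $|I_q(y)|\le K\bar y$. If $q(t,t)=y$, then $\bar t\ge\bar y/(2K)$, and $I_q(y)$ contains all $a$ with $|a-t|\le\bar t/K^2$. This proves the first claim.

Since $q-\tilde q$ vanishes at both corners, $|q-\tilde q|\le\epsilon K\bar y$ wherever either function equals $y$. Corresponding endpoints of $I_q(y)$ and $I_{\tilde q}(y)$ therefore differ by at most $\epsilon K^2\bar y$. So do $u_q$ and $u_{\tilde q}$ on the intersection. There the integrands differ by at most $C\{\epsilon+\varpi(C\epsilon)\}$, and elsewhere they are bounded. ∎

Under A5, define

$$G_z=\frac{M_qp_z-M_{\tilde q}p_z}{M_{\tilde q}1}\circ\tilde q,\qquad\eta=\sup_z\|G_z\|_\infty. \tag{9}$$

Each $G_z$ is continuous and lies in $\mathcal F_{\tilde q}$. By Lemma A1, $\eta\to0$ as $\tilde q\to q$. If $q_u$ and the $p_z$ are uniformly Lipschitz, then $\eta=O(\epsilon)$.

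**Lemma A2** *Let $q^i\to q$ in $\mathcal Q$. Suppose $F_i\in\mathcal F_{q^i}$, $\|F_i\|_1\le N$ and $\|DF_i\|_1\to0$. Then a subsequence converges in $L^1$ to some $F\in\mathcal F_q$ with $DF=0$.*

Proof: Choose a common derivative bound $K$. Write $F_i=w_i\circ q^i$, $g_i=\int F_i\,du$ and $k_i=\int F_i\,da$. Then $F_i=g_i+k_i+o(1)$ in $L^1$.

Fix a small $t>0$. The set where $q^i\notin[t,1-t]$ lies in two corner squares of side $Kt$. The integral of $|g_i|+|k_i|$ over these squares is at most $4KtN$. Hence the integral of $|F_i|$ over them is at most $4KtN+o(1)$.

Now $g_i=\int w_i(y)\tau_{q^i}(\cdot,y)\,dy$. The preceding bound and Lemma A1 give

$$\Big\|g_i-\int_t^{1-t}w_i(y)\tau_q(\cdot,y)\,dy\Big\|_1\le4KtN+o(1),\qquad\int_t^{1-t}|w_i|\,dy\le CN/t.$$

The subtracted function lies in a fixed multiple of the closed absolutely convex hull of $\{\tau_q(\cdot,y):t\le y\le1-t\}$, which is compact in $L^1$. As $t$ is arbitrary, $(g_i)$ is totally bounded. By symmetry so is $(k_i)$. Thus $F_i\to F$ along a subsequence, and $DF=0$.

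For continuous $p$, Lemma A1 gives $E_{q^i}p\to E_qp$ uniformly. These operators are $L^1$ contractions, so they converge strongly on $L^1$. Therefore $F=\lim E_{q^i}F_i=E_qF$, and $F\in\mathcal F_q$. ∎

**Lemma A3** *If $F=w\circ q\in\mathcal F_q$ is nonzero and $DF=0$, then $w$ has a continuous, strictly monotone version, and $\ell(F)\ne0$.*

Proof: We have $F=g(a)+k(u)$ almost everywhere. Up to a constant,

$$g(a)=3\int_{q(a,1/3)}^{q(a,2/3)}w(y)\tau_q(a,y)\,dy.$$

The limits stay in a compact subset of $(0,1)$, where $w$ is integrable. So $g$ has a continuous version, and likewise $k$. The function $g+k$ is constant on almost every level curve of $q$, hence on every one by continuity. We may thus take $w$ continuous, with (3) holding everywhere.

Suppose $w(y)=w(y')$, where $y=q(t,t)<y'=q(t',t')$. Changing sign if necessary, the maximum of $w$ on $[y,y']$ is attained at an interior point $y^*=q(t^*,t^*)$. On $[t,t']^2$, the function $F$ is maximal exactly when both $g$ and $k$ are maximal.

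Following the level curve through $(t^*,t^*)$ shows that every $a$ near $t^*$ maximizes $g$. Hence the values $q(a,t^*)$, which fill a neighbourhood of $y^*$, maximize $w$. The set of maximizers is thus open and closed in $(y,y')$. It follows that $g$ and $k$ are constant on $[t,t']$.

For every $u\in[0,1]$, $w$ is then constant on $[q(t,u),q(t',u)]$. So $u\mapsto w\{q(t^*,u)\}$ is locally constant, and $k$ is constant on $[0,1]$. By symmetry so is $g$, contradicting $F\ne0$.

Thus $w$ is injective, and hence strictly monotone. So is $g$, which gives $\ell(F)=12\int(a-\frac12)g\,da\ne0$. ∎

**Lemma A4** *Each $q\in\mathcal Q$ has a neighbourhood and a constant $C_0$ such that, for all $\tilde q$ in the neighbourhood and all $F\in\mathcal F_{\tilde q}$,*

$$\|F\|_1\le C_0\{\|DF\|_1+|\ell(F)|\}.$$

Proof: Otherwise there are $q^i\to q$ and $F_i\in\mathcal F_{q^i}$ of norm one with $DF_i\to0$ and $\ell(F_i)\to0$. The limit supplied by Lemma A2 contradicts Lemma A3. ∎

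**Lemma A5** *Let $q\in\mathcal Q\cap C^4$ and $\mathcal T=q_u\partial_a-q_a\partial_u$. For every smooth $\zeta$ supported in the interior of $\Omega$ and every $F\in\mathcal F_q$,*

$$\iint(DF)\,\partial_a\partial_u\Big(\frac{\mathcal T\zeta}{q_aq_u}\Big)=\iint F\,\partial_u\Big(\frac{\zeta\,\mathcal C_q}{q_u}\Big). \tag{10}$$

Proof: By density we may take $F=w\circ q$ with $w$ smooth. The factor multiplying $DF$ has zero marginals, so $DF$ may be replaced by $F$. Integration by parts turns the left side into

$$\iint(\mathcal T\zeta)\Big\{w''(q)+w'(q)\frac{q_{au}}{q_aq_u}\Big\}.$$

The vector field $\mathcal T$ has zero divergence, $\mathcal Tq=0$, and $\mathcal T\{q_{au}/(q_aq_u)\}=\mathcal C_q$. The expression therefore equals $-\iint\zeta\,\mathcal C_q\,w'(q)$. Substitute $w'(q)=\partial_uF/q_u$ and integrate by parts again. ∎

**Proof of result 1:**

Multiply any one of $dP(v)$, $dP(r\mid v)$, $dP(u\mid x)$ and $dP(a\mid u,v)$ by $1+tf$, with $f$ bounded and conditionally centred. These paths show that $\Lambda$ is the closed span of three classes:

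- centred functions of $(R,V)$;
- $E\{f(U,X)\mid L_O\}$ with $E(f\mid X)=0$;
- $E\{f(A,U,V)\mid L_O\}$ with $E(f\mid U,V)=0$.

Orthogonality to the first class is equivalent to the form (4) with conditionally centred $\phi_1,\phi_2$. The inner product of (4) with $E(f\mid L_O)$ is $E\{(\phi_1-\phi_2)f\}$. Orthogonality to the third class thus says that $\phi_1-\phi_2$ is a function $\phi$ of $(U,V)$. Orthogonality to the second says that $E(\phi\mid U,X)=E(\phi\mid X)=0$.

If the scale $w=\phi_1(\cdot,v)$ is trivial, centring gives $\phi_1=0$. Then (5) and A2 make $\phi_2(\cdot,v)$ constant, hence zero. It remains to show triviality.

In case (a), take a compact subrectangle with a point of nonzero curvature in its interior. The density is bounded below there, so $w\circ q$ is Lebesgue integrable. After affine rescaling, Result 2, proved next, shows that $w\circ q$ is constant on it. Such subrectangles exhaust the domain.

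In case (b), consider the increasing affine maps $\varrho$ for which $w\circ\varrho-w$ is almost everywhere a constant $c(\varrho)$. They form a group, on which $c$ is a homomorphism. For $a,a_0$ in a set of full probability, the group contains $\varrho_a=q(a,\cdot)\circ q(a_0,\cdot)^{-1}$.

Two maps $\varrho_a,\varrho_{a'}$ commute exactly when the points $(\alpha,\sigma)$ at $a_0,a,a'$ are collinear. Some pair therefore fails to commute. Its commutator is a nonzero translation with $c=0$, and one map of the pair has slope different from one. Conjugating by powers of that map produces arbitrarily small periods of $w$. Hence $w$ is almost everywhere constant. ∎

**Proof of result 2:**

By Lemma A3, a nontrivial integrable scale can be centred and normalized to have $\ell=1$, so $\kappa(q)=0$. The same lemma gives continuity and monotonicity. Applied to the difference of two normalized scales, it gives uniqueness.

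Conversely, suppose $q^i\to q$ and $\kappa(q^i)\to0$. Near minimizers in (6) are bounded by Lemma A4, and Lemma A2 yields a scale for $q$ with $\ell=1$. Taking $q^i=q$ completes the first equivalence. General sequences give the local lower bound and openness.

Let $q\in C^4$. If $F=g+k$ comes from a nontrivial scale, (10) gives $\iint(\zeta\,\mathcal C_q/q_u)\,dk(u)\,da=0$ for all $\zeta$. As $k$ is strictly monotone, $\mathcal C_q\equiv0$. Conversely, $\mathcal C_q\equiv0$ implies $q_a/q_u=g'(a)/k'(u)$ for some positive $g',k'$. Then $\mathcal T(g+k)=0$, so $g+k$ is a function of $q$.

Finally, smooth functions are dense in $\mathcal Q$. The third-order part of $\mathcal C_q$ is $q_{aau}/q_a-q_{auu}/q_u$. A small multiple of a bump equal to $(a-\frac12)^2(u-\frac12)$ near the centre therefore turns zero curvature there into nonzero curvature. ∎

**Proof of result 3:**

(a) Result 2, Lemma A4 and the inequality $\kappa(\tilde q)|\ell(F)|\le\|DF\|_1$ give

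$$\|F\|_1\le C_1\|DF\|_1,\qquad F\in\mathcal F_{\tilde q},$$

uniformly for $\tilde q$ near $q$. All constants below are uniform on such a neighbourhood. We solve $E_{\tilde q}DF=G$ in the Banach space $\mathcal B=\mathcal F_{\tilde q}\cap C(\Omega)$.

First we bound any solution $F=w\circ\tilde q$. We have

$$\|DF\|_1^2\le\|DF\|_2^2=\iint FG\le C_1\|DF\|_1\|G\|_\infty,$$

so $\|F\|_1\le C_1^2\|G\|_\infty$. By Lemma A1, the marginals $g,k$ of $F$ satisfy

$$\|g\|_\infty+\|k\|_\infty\le2K\int_0^1|w|\,dy\le4Kt\|F\|_\infty+C\|F\|_1/t.$$

Since $F=G+E_{\tilde q}(g+k)$, the choice $t=1/(8K)$ gives

$$\|F\|_\infty\le C_2\|G\|_\infty. \tag{11}$$

The map $F\mapsto g$ is compact from $\mathcal B$ to $C[0,1]$, by Arzelà–Ascoli and the continuity of $a\mapsto\tau_{\tilde q}(a,\cdot)$. By symmetry so is $F\mapsto k$. Hence $E_{\tilde q}D$ is the identity minus a compact operator on $\mathcal B$. It is injective by (11), and so invertible by the Fredholm alternative.

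Let $F_z$ solve the equation with $G=G_z$ from (9), and put $\tilde p_z=p_z+DF_z$. The two marginals are unchanged, and $M_{\tilde q}\tilde p_z=M_qp_z$. Also $\|\tilde p_z-p_z\|_\infty\le4C_2\eta\to0$, so $\tilde p_z$ is a positive density for $\tilde q$ near $q$. The map $p_z\mapsto\tilde p_z$ is a bounded linear operator on $C(\Omega)$. It therefore preserves measurability in $z$ and relative compactness, hence equicontinuity.

(b) For $b$ near $\beta$, choose $u_0(b)\to0$ and $u_1(b)\to1$ with $q(0,u_0;b)=0$ and $q(1,u_1;b)=1$. Then $\tilde q(a,u)=q\{a,u_0+(u_1-u_0)u;b\}$ tends to $q$ in $\mathcal Q$. Apply (a), and take $u_0+(u_1-u_0)U$ as the confounder. ∎

**Proof of result 4:**

Write $\kappa=\kappa(\tilde q)$ and $\delta=\delta(\tilde q)$. For $F=w\circ\tilde q\in\mathcal F_{\tilde q}$, define

$$\mathcal E_z(F)=\iint p_z\,(w\circ q-w\circ\tilde q)=\iint G_zF.$$

Then $|\mathcal E_z(F)|\le\eta\|F\|_1$, and $|\mathcal E_z(F_*)|\le\delta$ for almost every $z$.

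(a) Put $F_0=F-\ell(F)F_*$, so that $\ell(F_0)=0$. Lemma A4 and $\kappa|\ell(F)|\le\|DF\|_1$ give

$$\|F_0\|_1\le C_0\{\|DF\|_1+2\kappa|\ell(F)|\}\le3C_0\|DF\|_1.$$

With the convention $0/0=0$, it follows that

$$|\mathcal E_z(F)|\le\xi\|DF\|_1,\qquad\xi=\delta/\kappa+3C_0\eta. \tag{12}$$

Shrink the neighbourhood until $3C_0\eta\le\rho/16$. Then $\xi\le\rho/8$.

Consider finite sums $F(\cdot,z)=\sum_i1_{S_i}(z)F_i$ with $F_i\in\mathcal F_{\tilde q}$. By (12), the functional $DF\mapsto\int\mathcal E_z\{F(\cdot,z)\}\,dP_Z(z)$ is well defined on a subspace of $L^1(P_Z\otimes\mathrm{Leb})$, with norm at most $\xi$. By the Hahn–Banach theorem it is represented by a measurable $\chi_z(a,u)$ with $|\chi|\le\xi$.

Set $\tilde p_z=p_z+D\chi_z$. The marginals are unchanged, and $|\tilde p_z-p_z|\le4\xi\le\rho/2$. For almost every $z$ and every monomial $w$, centring $w\circ\tilde q$ gives

$$\iint\tilde p_z\,(w\circ\tilde q)=\iint p_z\,(w\circ q).$$

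The two outcome laws on $[0,1]$ therefore coincide.

(b) Compatibility and equality of the marginals give

$$\mathcal E_z(F_*)=\iint(\tilde p_z-p_z)F_*=\iint(\tilde p_z-p_z)\,DF_*.$$

Its absolute value is at most $2B\cdot2\kappa$. If $\kappa=0$, then $F_*$ is bounded and $DF_*=0$, so the expression vanishes for any densities $\tilde p_z$. ∎

**Proof of result 5:**

Fix $v$, and let $w=\phi_1(\cdot,v)$ in Result 1. Let $H$ be the set of $t$ for which $w(\cdot+t)-w$ is almost everywhere a constant $c(t)$. Translation is continuous for local convergence in measure. Hence $H$ is a closed subgroup of $\mathbb R$, and $c$ is continuous and additive on it. By (5) and A2, $H$ contains $m(x;\beta)(a-a')$ for all $a,a'$ in a set of full conditional probability.

(a) Proper closed subgroups of $\mathbb R$ are cyclic, so $H=\mathbb R$. Then $c$ is linear and $w$ is almost everywhere affine. Centring and A2 give

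$$\phi_1=c(V)(Y-\mu),\qquad\phi_2=c(V)\,m\,(A-h),\qquad\phi=c(V)\{U-E(U\mid X)\}.$$

As $U\perp Z\mid X$, the condition $E(\phi\mid U,X)=0$ is equivalent to $E(c\mid X)=0$. Conversely, all such functions satisfy (5). This space is the ortho-complement for (1) given by Sun (2018). The path in $b$ lies in both models, so the projected scores agree.

(b) Now $H\supset\beta\mathbb Z$. Subtracting a linear function makes $w$ periodic, so $\phi_1=c_Z(Y-\mu)+\varphi_Z(T)$. Since $T=U\bmod|\beta|$ is independent of $Z$, centring gives $E\varphi_z(T)=0$. Also $\phi=c_Z(U-EU)+\varphi_Z(T)$.

A nonconstant affine function is not periodic. Thus $E(\phi\mid U)=0$ holds exactly when $c_z$ and $\varphi_z$ each average to zero over $z$. Put

$$W_r=1(R=r)(2Z-1)/\nu_{rZ},\qquad J_0=W_1(Y-\mu)-\beta W_0(A-h).$$

We obtain $\Lambda^\perp=\{cJ_0+W_1\varphi(T):c\in\mathbb R,\ \varphi\in L^2,\ E\varphi=0\}$.

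Write $S_O=E(S\mid L_O)$. We have $E(S\mid A,Z)=0$, and differentiating the conditional mean gives $E(SY\mid Z)=h(Z)$. Hence

$$E(J_0^2)=\Sigma,\qquad E(W_1^2\varphi^2)=sE(\varphi^2),\qquad E(J_0W_1\varphi)=E(e\varphi),$$

$$E(S_OJ_0)=\Delta,\qquad E(S_OW_1\varphi)=E(d\varphi).$$

The projection of $S_O$ on $\{W_1\varphi\}$ is $W_1d/s$. The remaining direction is $J_0-W_1e/s$, which is nonzero on the exposure sample. Adding the two squared projections gives (7). There is no gain exactly when $S_O-\Delta J_0/\Sigma$ is orthogonal to every $W_1\varphi$, that is, when $d=\Delta e/\Sigma$. ∎

**Proof of result 6:**

Take $|\gamma|\|r'\|_\infty\le1/2$. Let $u(Y,A;b)$ solve (8) with $b$ in place of $\beta$. Its derivative in $b$ is $-A+O(\gamma)$ uniformly, so

$$E\{u(Y,A;b)\mid Z\}=EU-(b-\beta)\{h(Z)+O(\gamma)\}.$$

For small $\gamma$ this is constant only at $b=\beta$. Linked data therefore identify $\beta$.

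If $b\in\Theta_\gamma$, equate the two expressions for $E(Y\mid Z)$. This shows that $(b-\beta)h(Z)$ is within $2|\gamma|\|r\|_\infty$ of a constant, which gives the outer inclusion.

For the inner inclusion, let $\gamma\ne0$ and $|b-\beta|\le|\gamma|$. Put $N=1+\beta+\gamma r(1)$, and let $t$ solve $t+b+\gamma r(t)=N$. Then $|t-1|\le2|b-\beta|$. Define

$$q^{b,\gamma}(a,u)=[tu+a\{b+\gamma r(tu)\}]/N.$$

These functions lie in $\mathcal Q$ for small $\gamma$. They tend in $C^4$ to $q^0=(u+\beta a)/(1+\beta)$ as $\gamma\to0$. Their curvature is

$$-\gamma\,t\,r''(tu)/\{1+\gamma a\,r'(tu)\}^2.$$

We claim that $\kappa(q^{b,\gamma})\ge c_1|\gamma|$ for some $c_1>0$ and all small $\gamma$. Otherwise there are $\gamma_i\to0$, $b_i$ and $F_i\in\mathcal F_{q^{b_i,\gamma_i}}$ with $\ell(F_i)=1$ and $\|DF_i\|_1=o(|\gamma_i|)$. By Lemmas A2–A4, a subsequence converges in $L^1$ to $a+u/\beta$ minus its mean. Divide (10) by $\gamma_i$ and pass to the limit. This gives $\iint\zeta\,r''(u)=0$ for every $\zeta$, contradicting the assumption on $r$.

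Now take $q=q^{\beta,\gamma}$ and $\tilde q=q^{b,\gamma}$. Their $C^1$ distance is $O(|b-\beta|)$, so $\eta\le C|b-\beta|$ uniformly in $\gamma$. Lemma A4 at $q^0$ supplies a single $C_0$. Since $\kappa(\tilde q)\le\|D\tilde q\|_1/\ell(\tilde q)$ is bounded, so is $\|F_*\|_1$. Thus $\delta\le C|b-\beta|$, and (12) holds with $\xi\le C|b-\beta|/|\gamma|$.

For $|b-\beta|\le c|\gamma|$ with $c$ small, we have $\xi\le\rho/8$. The construction following (12) then makes $\tilde q$ compatible. Taking $tU$ as the confounder and undoing the scaling by $N$ gives $b\in\Theta_\gamma$. ∎
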